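\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prp}{Proposition}
\newcommand\K{\mathbf{K}}
\newcommand\I{\mathbf{I}}
\newcommand\ii{\mathbf{i}}
\newcommand\M{\mathbf{M}}
\newcommand\m{\mathbf{m}}
\newcommand\dd{\mathbf{d}}
\newcommand\HH{\mathcal{H}}
\newcommand\IH[1]{\I^\infty(#1;\HH)}

\begin{document}
\title{Mutual Information over Non-Exotic Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The mutual information of two infinite sequences has several inequivalent definitions. We consider all definitions that extend the information of finite strings, are conserved by algorithms, and are bounded by the randomness deficiency of the pair. We prove that any two of them differ by at most twice the information that the halting sequence has about the pair, plus a logarithmic term. The factor two is optimal. Halting information is measured by a variant of Epstein's term, which is almost surely finite on the output of every probabilistic algorithm. Whenever it is finite, all these definitions give the same notion of independence. For such sequences we also prove information conservation over limit computable functions and a chain rule, each with an error linear in the halting information plus a logarithmic term.
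\end{abstract}

\section{Introduction}

The mutual information of finite strings $x$ and $y$ is $\I(x:y)=\K(x)+\K(y)-\K(x,y)$, where $\K$ is prefix complexity. For infinite sequences $\alpha$ and $\beta$ there are two opposite ways to proceed. One can look for evidence of dependence in their $n$-bit prefixes $\alpha_n$ and $\beta_n$, charging each side for the choice of $n$. Or one can look for evidence of independence, by producing $\alpha$ and $\beta$ with a universal algorithm $V$ from two inputs that look like independent coin flips. With $\dd$ denoting the deficiency of randomness and $\oplus$ interleaving, this gives
\[
\I^-(\alpha:\beta)=\sup_n\big(\I(\alpha_n:\beta_n)-2\K(n)\big),\qquad
\I^+(\alpha:\beta)=\inf\{\dd(\xi\oplus\eta):V(\xi)=\alpha,\ V(\eta)=\beta\}.
\]
Every definition with the three properties named in the abstract lies between $\I^-$ and $\I^+$. So do Levin's definitions of 1974 and 2012~\cite{Levin74,Levin12}.

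However, one definition can be finite where another is infinite. Levin~\cite{Levin12} showed that his two definitions agree on finiteness for \emph{complete} sequences, those that are computable or Turing equivalent to a random sequence. This does not cover the outputs of probabilistic algorithms, which can be incomplete with positive probability~\cite{Vyugin82}.

Epstein~\cite{Epstein13} calls an object \emph{exotic} if the halting sequence $\HH$ has much information about it, and attributes failures of conservation inequalities to such objects. For infinite sequences he introduced a term $\IH{\alpha}$, of which we use a variant. This article shows that the same term bounds the disagreement between the definitions of information. Up to a logarithmic term, for all $\alpha$ and $\beta$,
\[
\I^+(\alpha:\beta)\;\lesssim\;\I^-(\alpha:\beta)+2\,\IH{\alpha\oplus\beta}
\]
(theorem~\ref{main}). The factor $2$ cannot be lowered (theorem~\ref{tight}). We call a sequence \emph{non-exotic} if $\I^\infty$ is finite on it. Almost every infinite output of a probabilistic algorithm is non-exotic. For a non-exotic pair, exactly one of two things happens. Either $\I(\alpha_n:\beta_n)-2\K(n)$ is unbounded from above, or $\alpha$ and $\beta$ are computable from the two halves of a single random sequence.

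In addition, this article carries two laws of finite information over to non-exotic sequences, with errors linear in $\I^\infty$ plus a logarithmic term. Theorem~\ref{cons} shows conservation over limit computable functions, such as the Turing jump. Epstein stated this law for finite strings only. Theorem~\ref{chain} is a chain rule for Levin's 1974 information.

\section{Conventions}

Let $\Sigma^*$ and $\Sigma^\infty$ be the finite and infinite binary sequences, and $\lambda$ the uniform measure on $\Sigma^\infty$. The length of $x$ is $\|x\|$, a self-delimiting code for it is $\langle x\rangle$, and $x\sqsubseteq y$ means that $x$ is a prefix of $y$. We write $x\oplus y$ only when $\|x\|=\|y\|$, and we identify a pair $(\xi,\eta)$ of infinite sequences with $\xi\oplus\eta$. Logarithms are binary. Inside $O(\cdot)$, $\log a$ stands for $\log(2+|a|)$. We write $a\lesssim b$ for $a\le b+O(\log b)$, which is considered true if $b=\infty$. Semicomputable means semicomputable from below. The complexity of an algorithm or of a semicomputable function is that of an index for it.

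Let $U$ be a universal prefix-free machine, which may have finite conditions and infinite oracles. It defines $\K(x|\cdot)$ and $\m(x|\cdot)=\sum_{U(p|\cdot)=x}2^{-\|p\|}$. The sequence $\HH$ encodes its domain, and $\alpha'$ is the Turing jump of $\alpha$. By the coding theorem, $\K=-\log\m\pm O(1)$, and $\K(x)\le-\log p(x)+\K(p)+O(1)$ for every semicomputable $p\geq0$ with $\sum_xp(x)\le1$. We also use symmetry of information~\cite{LiVi08} and Levin's conservation inequality for strings~\cite{Levin74,Vereshchagin21}:
\begin{gather}
\K(x,y)=\K(x)+\K(y|x,\K(x))\pm O(1),\label{sym}\\
\textstyle\sum_{u,v}\m(u|x)\,\m(v|y)\,2^{\I(u:v)}=O\big(2^{\I(x:y)}\big).\label{fin}
\end{gather}
Levin's 1974 information is
\[
\ii(\alpha:\beta)=\log\textstyle\sum_{u,v\in\Sigma^*}\m(u|\alpha)\,\m(v|\beta)\,2^{\I(u:v)}.
\]
The conditional term $\ii(\alpha:\beta|\gamma)$ is obtained by adding the oracle $\gamma$ to every $\m$ and $\K$ in this formula.

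A \emph{test} is a semicomputable $t:\Sigma^\infty\to[0,\infty]$ with $\int t\,d\lambda\le1$. The function $2^{\dd}$ is a universal test, so $\log t\le\dd+\K(t)+O(1)$ for every test $t$. With oracle $\HH$ we get $\dd(\cdot|\HH)$. A sequence is Martin-L\"of random if $\dd$ is finite on it, and 2-random if $\dd(\cdot|\HH)$ is.

An \emph{algorithm} reads an infinite input and prints a finite or infinite output, without erasing. It is \emph{probabilistic} when its input is drawn from $\lambda$. The universal algorithm is given by $V(p\omega)=A(\omega)$, where $U(p)$ is an index of $A$. A \emph{seed} of $\alpha$ is an $\omega$ with $V(\omega)=\alpha$. Put
\[
S(x)=\{\omega:x\sqsubseteq V(\omega)\},\qquad\M(x)=\lambda(S(x)).
\]
A continuous semi-measure is a function $P:\Sigma^*\to[0,1]$ with $P(x)\ge P(x0)+P(x1)$. If it is semicomputable, then $P=O(\M)$~\cite{ZL70}. It is standard that
\begin{equation}\label{KM}
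-\log\M(x)-O(1)\le\K(x)\le-\log\M(x)+\K(\|x\|)+O(1).
\end{equation}
Running $V$ and $U$ for $s$ steps gives rational, finitely supported approximations $\M_s$ and $\m_s$. For $W\subseteq\Sigma^*$, let $\M(W)=\lambda(\bigcup_{x\in W}S(x))$. This is the sum of $\M$ over the minimal elements of $W$.

Let $W_e$ be the $e$th $\HH$-enumerable set of strings. The information that $\HH$ has about $\alpha\in\Sigma^\infty$ is
\[
\IH{\alpha}=\sup\Big(\{0\}\cup\{m-\K(e,m|\HH):\ \M(W_e)\le2^{-m}\text{ and $\alpha$ has a prefix in }W_e\}\Big),
\]
where $e,m\in\mathbb N$. Epstein's term is the logarithm of a weighted sum of $\HH$-semicomputable $\M$-tests. Ours uses one summand at a time, so it is at most his plus $O(1)$.\footnote{He measures an open set by its maximal intervals. To match this, refine $W_e$ to a prefix-free set and remove the point $x0^\infty$ from the interval of each member $x$, so that intervals cannot merge. Do the same with $x1^\infty$. One of the two resulting open sets contains $\alpha$.} Hence our upper bounds also hold for his term. The tail bound in proposition~\ref{basic} and the tightness theorem concern the variant defined here.

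\section{Related Work}

For the history of algorithmic information we refer to~\cite{LiVi08}. Levin defined $\ii$ in~\cite{Levin74}, and proofs of its conservation laws are in~\cite{Vereshchagin21}. In~\cite{Levin84} and~\cite{Levin12} he defined information, in two different ways, as a deficiency of randomness with respect to $\M\otimes\M$. Section~6.2 of~\cite{Levin12} presents $\ii$ and the 2012 term as the smallest and the largest conserved extensions of $\I$. The results there place the 2012 term between $\ii$ and $\I^+$, up to constants.

The closest result to theorem~\ref{main} is proposition~8 of~\cite{Levin12}. It bounds the gap between those two definitions by $\chi(\alpha)+\chi(\beta)$, where the incompleteness $\chi$ is finite only on complete sequences. Neither bound implies the other. Levin's covers some exotic sequences, such as $\HH$. Ours covers almost all outputs of V'yugin's algorithm~\cite{Vyugin82} and of every other probabilistic algorithm.

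The method of bounding an error by $\I^\infty$ through an $\HH$-enumerable test is from~\cite{Epstein13}. The compactness step in lemma~\ref{seeds} adapts the proof of ``no randomness ex nihilo'' in~\cite{BHPS17}, a principle credited there to Shen. Enumeration in large batches, used in lemmas~\ref{prefix} and~\ref{settle}, is a familiar device; see for example~\cite{VV04}. Theorem~\ref{tight} uses a finite form of the cost function construction~\cite{KT99,Nies05}. Lemma~\ref{jump} is a quantitative form of a result of Kautz~\cite{Kautz91}.

\section{Information Uniqueness}

We start with the properties of $\I^\infty$ that will be used. Part (b) corresponds to theorem~5 of~\cite{Epstein13}. Part (c) shows that probabilistic algorithms almost never produce exotic sequences.

\begin{prp}\label{basic}
\textup{(a)} Let $W$ be enumerated from $\HH$ by a program of length $a$, with $\M(W)\le2^{-m}$. If $m>\IH{\alpha}+a+\K(m)+O(1)$, then $\alpha$ has no prefix in $W$.

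\textup{(b)} If $A$ is an algorithm and $A(\alpha)$ is infinite, then $\IH{A(\alpha)}\le\IH{\alpha}+O_A(1)$.

\textup{(c)} For $k\ge1$, the probability that $A(\omega)$ is infinite with $\IH{A(\omega)}\ge k+\K(A)$ is at most $2^{-k}$.
\end{prp}
\begin{proof}
Part (a) restates the definition. For (b), let $W^A$ be the set of strings on which $A$ prints an extension of a member of $W$. The output distribution of $A\circ V$ is $O_A(\M)$, so $\M(W^A)=O_A(\M(W))$. An index for $W^A$ is computable from one for $W$. For (c), let $j=k+\K(A)$. The sets $W_e$ that witness $\I^\infty\ge j$ have total weight at most $\sum_{e,m}2^{-j-\K(e,m|\HH)}\le2^{-j}$ under $\M$. The output distribution of $A$ is at most $2^{\K(A)}\M$.
\end{proof}

An \emph{information function} is a map $J:\Sigma^\infty\times\Sigma^\infty\to\mathbb R\cup\{\infty\}$ with the following properties.
\begin{itemize}
\item[(J1)] $J(\langle x\rangle0^\infty:\langle y\rangle0^\infty)\ge\I(x:y)-O(1)$ for all strings $x,y$.
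\item[(J2)] $J(A(\alpha):B(\beta))\le J(\alpha:\beta)+\K(A)+\K(B)+O(1)$ for algorithms $A,B$, whenever both outputs are infinite.
\item[(J3)] $J(\alpha:\beta)\le\dd(\alpha\oplus\beta)+O(1)$.
\end{itemize}
The last property says that the halves of a random sequence are independent. No computability is required of $J$. Constants in statements about $J$ may depend on $J$. The next proposition is essentially contained in~\cite{Levin12}.

\begin{prp}\label{sandwich}
Every information function satisfies $\I^--O(1)\le J\le\I^++O(1)$. Levin's $\ii$ is an information function.
\end{prp}
\begin{proof}
For the lower bound, apply (J2) to the algorithm $\omega\mapsto\langle\omega_n\rangle0^\infty$ on both sides and use (J1). For the upper bound, apply (J2) to $V$ and use (J3).

For $\ii$, property (J1) follows from the summand $(u,v)=(x,y)$, and (J2) from $\m(u|A(\alpha))=O(2^{\K(A)}\m(u|\alpha))$. For (J3), let $t_{u,k}(\alpha)$ be $2^{k-c}\m(u|\alpha)$, enumerated only while its integral is at most $1$. Since $\int\m(u|\alpha)\,d\lambda=O(\m(u))$, for a suitable constant $c$ nothing is cut off when $k=\K(u)$. The function $\sum_{u,k,v,l}\m(u,k,v,l)\,t_{u,k}(\alpha)\,t_{v,l}(\beta)$ is a test. Two applications of (\ref{sym}) give $\K(u,\K(u),v,\K(v))=\K(u,v)\pm O(1)$. So the summands with $k=\K(u)$ and $l=\K(v)$ add up to at least a constant multiple of $2^{\ii(\alpha:\beta)}$.
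\end{proof}

The proof of theorem~\ref{main} turns on whether the inequality
\begin{equation}\label{light}
\M(\alpha_n\oplus\beta_n)\le2^r\,\M(\alpha_n)\,\M(\beta_n)
\end{equation}
holds for all large $n$. If it does, lemma~\ref{seeds} finds nearly independent seeds. If it does not, lemma~\ref{prefix} finds about $r$ bits of mutual information at a length of low complexity.

\begin{lem}\label{seeds}
Let $h=\IH{\alpha\oplus\beta}$ be finite and $r\in\mathbb N$. If (\ref{light}) holds for all large $n$, then $\alpha$ and $\beta$ have seeds $\xi$ and $\eta$ with $\dd(\xi\oplus\eta)\le r+O(1)$ and $\dd(\xi\oplus\eta|\HH)\lesssim r+h$.
\end{lem}
\begin{proof}
Let $B_n=S(\alpha_n)\times S(\beta_n)$, a set of measure $\M(\alpha_n)\M(\beta_n)>0$. We remove two open sets from it and apply compactness.

The function $x\oplus y\mapsto\int_{S(x)\times S(y)}2^{\dd}\,d\lambda$ extends to a semicomputable continuous semi-measure, by summing over children at odd lengths. So it is at most $c\M$ for a constant $c$. By (\ref{light}), for large $n$ the mean of $2^{\dd}$ on $B_n$ is at most $c2^r$. Hence the open set $D=\{2^{\dd}>c2^{r+2}\}$ covers at most a quarter of $B_n$.

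Let $G_n$ be the union of the sets $S(x)\times S(y)$ with $\|x\|=\|y\|=n$. Given $k$, the oracle $\HH$ computes clopen sets $C_n\subseteq G_n$ with $\lambda(G_n\setminus C_n)\le2^{-k-n-1}$. The set
\[
E=\{\dd(\cdot|\HH)>k\}\cup\textstyle\bigcup_{n\ge0}(G_n\setminus C_n)
\]
is $\HH$-effectively open and has measure at most $2^{1-k}$. Let
\[
W=\{x\oplus y:\ \lambda\big(E\cap(S(x)\times S(y))\big)>2^{-r-2}\M(x\oplus y)\}.
\]
Since $\HH$ computes $\M$, it enumerates $W$ given $r$ and $k$. Incomparable strings $x\oplus y$ give disjoint sets $S(x)\times S(y)$, so $\M(W)\le2^{r+3-k}$. By proposition~\ref{basic}(a), for some $k=r+h+O(\log(r+h))$ the sequence $\alpha\oplus\beta$ has no prefix in $W$. By (\ref{light}), $E$ then covers at most a quarter of $B_n$ for large $n$.

Thus the decreasing sets $B_n\setminus(D\cup E)=(B_n\cap C_n)\setminus(D\cup E)$ are nonempty. They are closed, because $B_n\cap C_n$ is obtained from $C_n$ by removing the other open sets $S(x)\times S(y)$ that make up $G_n$. Any point $(\xi,\eta)$ in their intersection is as required.
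\end{proof}

The next lemma is the main step. There are two difficulties. The lengths at which (\ref{light}) fails may all be complex. Also, approximations to $\M$ may suggest failure infinitely often when there is none. We collect apparent failures in batches of fixed weight, with one length for each batch. An apparent failure is discarded only when the \emph{discrete} semi-measure $\m$ spends weight at that length. Unlike $\M$, it cannot spend the same weight at two lengths, and this bounds the number of batches.

\begin{lem}\label{prefix}
Let $h=\IH{\alpha\oplus\beta}$ be finite and $r\in\mathbb N$. If (\ref{light}) fails for infinitely many $n$, then there is an $n$ with
\[
\K(n)\le h+O(\log(r+h))\qquad\text{and}\qquad\I(\alpha_n:\beta_n)\ge r-O(\log(r+h)).
\]
\end{lem}
\begin{proof}
Define the marginals $P_s(x)=\sum_y\M_s(x\oplus y)$ and $Q_s(y)=\sum_x\M_s(x\oplus y)$. Their limits $P$ and $Q$ are semicomputable continuous semi-measures. So $P(x)Q(y)\le2^c\M(x)\M(y)$ for a constant $c\in\mathbb N$. Put $\theta=2^{r-c}$. Call $x\oplus y$ \emph{heavy at stage $s$} if
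\[
\M_s(x\oplus y)>\theta P_s(x)Q_s(y),
\]
and \emph{heavy} if this holds for the limits $\M,P,Q$. A heavy string is heavy at all large stages. By hypothesis, $\alpha\oplus\beta$ has infinitely many heavy prefixes.

\smallskip\noindent\emph{The batches.} Given $r$ and a parameter $m$, we compute finite sets $T_1,T_2,\dots$, stages $s_1<s_2<\cdots$, and lengths $n_1<n_2<\cdots$. Put $s_0=n_0=0$. Once batch $j$ is defined, let
\[
\mu_{j,s}(x)=\textstyle\sum\{\m_s(u):x\sqsubseteq u,\ \|u\|=n_j\}.
\]
A member $x\oplus y$ of $T_j$ is \emph{held at stage $s$} if
\begin{equation}\label{held}
\mu_{j,s}(x)\le P_{s_j}(x)\qquad\text{and}\qquad\mu_{j,s}(y)\le Q_{s_j}(y).
\end{equation}
Once this fails, it fails at all later stages. A member that is held at every stage is \emph{permanent}.

To define batch $j$, search for a stage $s>s_{j-1}$ and a finite prefix-free set $T$ with $\sum_{z\in T}\M_s(z)>2^{-m}$ whose members meet three conditions. Each has the form $x\oplus y$ with $\|x\|>n_{j-1}$. Each is heavy at stage $s$. None extends a member of an earlier batch that is held at stage $s$. If the search succeeds, put $T_j=T$ and $s_j=s$, and let $n_j$ be the largest $\|x\|$ with $x\oplus y\in T$.

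\smallskip\noindent\emph{There are few batches.} We claim that
\begin{equation}\label{three}
\textstyle\sum_j\sum_{z\in T_j}\M_{s_j}(z)\le3.
\end{equation}
The permanent strings of all batches form a prefix-free set, so they contribute at most $1$. Next consider the members $x\oplus y$ of $T_j$ for which the first inequality of (\ref{held}) eventually fails. Let $X_j$ be the set of minimal strings among their first components $x$. For $x\in X_j$, the members of $T_j$ whose first component extends $x$ have total $\M_{s_j}$-weight at most $P_{s_j}(x)$, since $T_j$ is prefix-free. So the members under consideration contribute at most
\[
\sum_{x\in X_j}P_{s_j}(x)\le\sum_{x\in X_j}\lim_s\mu_{j,s}(x)\le\sum_{\|u\|=n_j}\m(u).
\]
The lengths $n_j$ are distinct, so the sum of these bounds over $j$ is at most $1$. The second inequality of (\ref{held}) is treated in the same way. This proves (\ref{three}). Hence there are fewer than $3\cdot2^m$ batches, and
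\begin{equation}\label{simple}
\K(n_j)\le m+O(\log(r+m))\quad\text{for every batch }j.
\end{equation}

\smallskip\noindent\emph{The sequence $\alpha\oplus\beta$ has a permanent prefix.} Let $n_*$ be the last of the lengths $n_0,n_1,\dots$. Let $W$ be the set of heavy strings $x\oplus y$ with $\|x\|>n_*$ that have no permanent prefix. Given $r$ and $m$, the oracle $\HH$ finds all batches and all permanent strings, so it enumerates $W$.

We have $\M(W)\le2^{-m}$. Otherwise some finite prefix-free $T\subseteq W$ has $\M(T)>2^{-m}$. At a large enough stage $s$, its $\M_s$-weight exceeds $2^{-m}$, all its members are heavy, and only permanent strings are held. The search for one more batch would then succeed.

By proposition~\ref{basic}(a), we can fix $m=h+O(\log(r+h))$ such that $\alpha\oplus\beta$ has no prefix in $W$. Since it has arbitrarily long heavy prefixes, it has a permanent prefix. Let $n$ be the length $n_j$ of the batch containing that prefix. By (\ref{simple}), $\K(n)$ is as claimed.

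\smallskip\noindent\emph{The prefixes of length $n$ are dependent.} Suppose that $\|u\|=\|v\|=n_j$ for some batch $j$, and that $u\oplus v$ extends a member $z$ of $T_j$. Then $j$ and $z$ are unique. Put
\[
p(u,v)=\sup\{\tfrac{\theta}{3}\,\m_s(u)\,\m_s(v):\ z\text{ is held at stage }s\},
\]
with $\sup\emptyset=0$. For all other pairs put $p(u,v)=0$. The function $p$ is semicomputable given $r$ and $m$. By (\ref{held}) and heaviness at stage $s_j$, the sum of $p$ over the pairs belonging to $z=x\oplus y\in T_j$ is at most $\theta P_{s_j}(x)Q_{s_j}(y)/3\le\M_{s_j}(z)/3$. So $\sum p\le1$ by (\ref{three}). By permanence, $p(\alpha_n,\beta_n)=\theta\,\m(\alpha_n)\m(\beta_n)/3$. The coding theorem gives $\K(\alpha_n,\beta_n)\le\K(\alpha_n)+\K(\beta_n)-r+O(\log(r+m))$.
\end{proof}

\begin{thm}\label{main}
For all $\alpha,\beta\in\Sigma^\infty$,
\[
\I^+(\alpha:\beta)\lesssim\I^-(\alpha:\beta)+2\,\IH{\alpha\oplus\beta}.
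\]
Hence $J_1(\alpha:\beta)\lesssim J_2(\alpha:\beta)+2\,\IH{\alpha\oplus\beta}$ for any two information functions. If $\I^-(\alpha:\beta)$ and $\IH{\alpha\oplus\beta}$ are finite, then $\alpha$ and $\beta$ also have seeds $\xi$ and $\eta$ with
\[
\dd(\xi\oplus\eta|\HH)\lesssim\I^-(\alpha:\beta)+3\,\IH{\alpha\oplus\beta}.
\]
\end{thm}
\begin{proof}
We may assume that $b=\I^-(\alpha:\beta)$ and $h=\IH{\alpha\oplus\beta}$ are finite. Note that $b\ge-O(1)$. If (\ref{light}) fails infinitely often for some $r$, then lemma~\ref{prefix} gives an $n$ with
\[
b\ge\I(\alpha_n:\beta_n)-2\K(n)\ge r-2h-O(\log(r+h)).
\]
This is false for a suitable $r=b+2h+O(\log(b+h))$. For that $r$, lemma~\ref{seeds} applies and gives both bounds on the seeds. The statement about $J_1$ and $J_2$ follows from proposition~\ref{sandwich}.
\end{proof}

\begin{cor}\label{indep}
Let $\alpha\oplus\beta$ be non-exotic and let $J$ be an information function. The following are equivalent.
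\begin{enumerate}
\item $J(\alpha:\beta)<\infty$.
\item $\I(\alpha_n:\beta_n)\le2\K(n)+c$ for some $c$ and all $n$.
\item For some 2-random $\xi\oplus\eta$, $\xi$ computes $\alpha$ and $\eta$ computes $\beta$.
\item For some Martin-L\"of random $\xi\oplus\eta$, $\xi$ computes $\alpha$ and $\eta$ computes $\beta$.
\end{enumerate}
In particular they are equivalent for almost every infinite output $\alpha\oplus\beta$ of a probabilistic algorithm.
\end{cor}
\begin{proof}
Proposition~\ref{sandwich} gives $1\Rightarrow2$, and theorem~\ref{main} gives $2\Rightarrow3$. The implication $3\Rightarrow4$ is immediate, and (J2) and (J3) give $4\Rightarrow1$. The last sentence follows from proposition~\ref{basic}(c).
\end{proof}

\section{Tightness}

Corollary~\ref{indep} needs its hypothesis, and the hypothesis $\ii(\alpha\oplus\beta:\HH)<\infty$ would not suffice. There is a $\K$-trivial $\alpha$ that is not computable from both halves of any Martin-L\"of random sequence~\cite{BGKNT16}. So $\I^+(\alpha:\alpha)=\infty$. But $\K$-trivial sequences satisfy $\m(u|\alpha)=O_\alpha(\m(u))$~\cite{Nies05}. Since $\sum_u\m(u,v)=O(\m(v))$, both $\ii(\alpha:\alpha)$ and $\ii(\alpha\oplus\alpha:\HH)$ are finite.

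Theorem~\ref{tight} shows that the factor $2$ is optimal, even with $\ii$ in place of $\I^-$. The two sequences share one block, whose position takes $k$ bits to describe. They also share a tail that is determined by this position and costs $k$ bits to produce, but is of almost no use as an oracle.

\begin{thm}\label{tight}
For all $b,k\in\mathbb N$ there are $\alpha,\beta\in\Sigma^\infty$ such that, up to $\pm O(\log(b+k))$,
\[
\I^-(\alpha:\beta)=\ii(\alpha:\beta)=b,\qquad\IH{\alpha\oplus\beta}=k,\qquad\I^+(\alpha:\beta)=b+2k.
\]
\end{thm}
\begin{proof}
In this proof $L$ denotes any quantity that is $O(\log(b+k))$. Let $N=2^{k+1}$ and $\ell=b+k+4$. The letters $X$ and $Y$ range over strings made of $N$ blocks of $\ell$ bits.

\smallskip\noindent\emph{The tail.} We compute strings $\tau_1\sqsubseteq\tau_2\sqsubseteq\cdots$, starting with the empty string. At stage $s$, with current string $\tau_j$, run $U$ for $s$ steps on every oracle $X\tau_j0^\infty$. A halting computation found in this way is said to be \emph{seen}. A computation consists of a program $p$ and the oracle answers it receives, and its weight is $2^{-\|p\|}$. The \emph{cost} at stage $s$ is the weight of those computations of this stage that query beyond $X\tau_j$, averaged over $X$. There are two kinds of moves.
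\begin{itemize}
\item[(a)] If the cost exceeds $2^{-k}$, let $\tau_{j+1}$ be $\tau_j$ followed by enough zeros to cover all queries of this stage.
\item[(b)] Otherwise, if $\sum_X\M_s(X\tau_j0)>2^{-k}$, let $\tau_{j+1}=\tau_j1$.
\end{itemize}
The computations counted at different moves (a) are distinct, and they remain valid for all later oracles. The strings $\tau_j0$ at different moves (b) are incomparable. So there are fewer than $2^k$ moves of each kind, and there is a last string $\tau_e$, with $e<N$. Let $\sigma=\tau_e0^\infty$. As no further move is made,
\begin{equation}\label{rare}
\textstyle\sum_X\M(X\tau_e0)\le2^{-k}.
\end{equation}
Given $e,b,k$, an algorithm can print a uniformly random $X$ followed by $\sigma$. So (\ref{rare}) implies $\K(e)\ge k-L$.

Let $f(u|X)$ be the weight of all computations with output $u$ that are ever seen on oracles starting with $X$, each counted once. Then $f$ is semicomputable given $b$ and $k$, and $f(u|X)\ge\m(u|X\sigma)$. A seen computation that is not valid for $X\sigma$ is counted in the cost at some move (b), where the cost is at most $2^{-k}$. So the mean of $\sum_uf(u|X)$ over $X$ is at most $2$. Call $X$ \emph{good} if $\sum_uf(u|X)\le16$. Enumerating $f(\cdot|X)/16$ only while its sum is at most $1$, we get
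\begin{equation}\label{low}
\m(u|X\sigma)\le2^L\m(u|X)\quad\text{for good $X$ and all $u$}.
\end{equation}

\smallskip\noindent\emph{The pair.} For $j\le e$ and $\|w\|=\ell$, let $Z_{j,w}$ be the union of the sets $S(X\tau_j0)$ over all $X$ whose $j$th block is $w$. Choose $(X,Y)$ uniformly among the pairs whose $e$th blocks agree. Let $w$ be that block, and put $\alpha=X\sigma$ and $\beta=Y\sigma$. Each of the following six conditions fails with probability at most $1/8$.
\begin{enumerate}
\item $X$ is good.
\item $Y$ is good.
\item $X$ and $Y$ agree in no other block. (Here $N2^{-\ell}\le1/8$.)
\item $\K(X,Y|e,\K(e))\ge2N\ell-\ell-3$.
\item $\lambda(Z_{e,w})\le2^{3-k-\ell}$. (This uses (\ref{rare}) and Markov's inequality.)
\item $\IH{\alpha\oplus\beta}\le k+L$. (This uses proposition~\ref{basic}(c), since $\K(e,b,k)\le k+L$.)
\end{enumerate}
Fix a pair satisfying all six. By condition 3, $e$ is computable from $X,Y,\ell$. So (\ref{sym}) and condition 4 give $\K(X,Y)\ge k+2N\ell-\ell-L$. Since $\K(X),\K(Y)\le N\ell+L$, we get $\I(X:Y)\le b+L$. By (\ref{low}) and (\ref{fin}), $\ii(\alpha:\beta)\le b+L$.

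Whenever a string $\tau_j$ is defined, enumerate each $Z_{j,v}$ for as long as its measure is at most $2^{3-k-\ell}$, and call the result $\widetilde Z_{j,v}$. The set $\bigcup_{j,v}\widetilde Z_{j,v}\times\widetilde Z_{j,v}$ is effectively open given $b$ and $k$. Its measure is at most $N2^\ell2^{6-2k-2\ell}=2^{7-k-\ell}$. By condition 5 it contains every pair of seeds of $\alpha$ and $\beta$. So $\I^+(\alpha:\beta)\ge k+\ell-L=b+2k-L$.

We now have $\I^--O(1)\le\ii\le b+L$, $\I^\infty\le k+L$ and $\I^+\ge b+2k-L$. By theorem~\ref{main}, all of these are equalities up to $L$.
\end{proof}

\section{Information Conservation}

A partial function $B$ on $\Sigma^\infty$ is \emph{limit computable} if some machine with oracle $\alpha$ writes $B(\alpha)$, changing each output bit finitely often, whenever $B(\alpha)\in\Sigma^\infty$ is defined. Then $B(\alpha)$ is computable from $\alpha'$, uniformly in the machine. Theorem~\ref{cons} is a counterpart for infinite sequences of theorem~3 of~\cite{Epstein13}, and it holds for every information function. The proof moves to the seeds given by theorem~\ref{main}, on which the jump can be replaced by $\HH$.

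\begin{lem}\label{jump}
If $\dd(\xi\oplus\eta|\HH)\le k$, then a program of length $O(\log k)$ computes $\xi'$ from $(\xi,\HH)$ and $\eta'$ from $(\eta,\HH)$.
\end{lem}
\begin{proof}
Let $O_e$ be the open set of oracles on which machine $e$ halts. Given $j$, the oracle $\HH$ computes clopen sets $C_e\subseteq O_e$ with $\lambda(O_e\setminus C_e)\le2^{-j-e-1}$. The pairs with a component in $\bigcup_e(O_e\setminus C_e)$ form an $\HH$-effectively open set of measure at most $2^{1-j}$. They have $\dd(\cdot|\HH)\ge j-O(\log j)$. So for some $j=k+O(\log k)$, the pair $(\xi,\eta)$ is not among them. Then $\xi\in O_e$ if and only if $\xi\in C_e$, and likewise for $\eta$.
\end{proof}

\begin{thm}\label{cons}
Let $J$ be an information function and $B$ a limit computable function. For all $\alpha,\beta\in\Sigma^\infty$ with $B(\alpha)$ defined,
\[
J(B(\alpha):\beta)\lesssim J(\alpha:\beta)+3\,\IH{\alpha\oplus\beta}+\K(B).
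\]
\end{thm}
\begin{proof}
Assume that the right side is finite. By theorem~\ref{main} and proposition~\ref{sandwich}, there are seeds $\xi,\eta$ and a natural number $k\lesssim J(\alpha:\beta)+3\,\IH{\alpha\oplus\beta}$ with $\dd(\xi\oplus\eta|\HH)\le k$. Let $\Omega$ be Chaitin's halting probability, a Martin-L\"of random sequence that is Turing equivalent to $\HH$. By lemma~\ref{jump}, an algorithm of complexity at most $\K(B)+O(\log k)$ computes $B(\alpha)$ from $\Omega\oplus\xi$. By (J2) and (J3),
\[
J(B(\alpha):\beta)\le\dd\big((\Omega\oplus\xi)\oplus\eta\big)+\K(B)+O(\log k).
\]
The integral of $2^{\dd((\omega\oplus\omega_1)\oplus\omega_2)}$ over $\omega_1$ and $\omega_2$ is a test in $\omega$, so it is finite at $\omega=\Omega$. Thus a constant multiple of $(\omega_1,\omega_2)\mapsto2^{\dd((\Omega\oplus\omega_1)\oplus\omega_2)}$ is a test relative to $\HH$. Hence $\dd((\Omega\oplus\xi)\oplus\eta)\le k+O(1)$.
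\end{proof}

\section{Chain Rule}

Theorem~\ref{chain} splits the information that a pair has about $\alpha$ into two parts. One direction of the proof uses a prefix of simple length, and the other uses seeds. Lemma~\ref{settle} shows that, for a non-exotic sequence, $\M$ is nearly known at a simple stage when the length is simple. Lemma~\ref{onesided} uses this to turn mutual information into compression.

\begin{lem}\label{settle}
Let $h=\IH{\alpha}$ be finite. For every $n$ there is an $s$ with $\K(s)=O(h+\K(n)+1)$ and $\M(\alpha_n)\le2\M_s(\alpha_n)$.
\end{lem}
\begin{proof}
Given $m$, let $q$ be the largest multiple of $2^{-m}$ strictly below $\sum_{\|x\|=n}\M(x)$. Let $s$ be the first stage with $\sum_{\|x\|=n}\M_s(x)>q$. Then $\K(s)\le\K(n)+m+O(\log m)$. The set $W$ of strings of length $n$ with $\M(x)>2\M_s(x)$ satisfies $\M(W)\le2\sum_{\|x\|=n}(\M(x)-\M_s(x))\le2^{1-m}$. The oracle $\HH$ computes $q$ and enumerates $W$, given $n$ and $m$. By proposition~\ref{basic}(a), $\alpha_n\notin W$ for some $m=O(h+\K(n)+1)$.
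\end{proof}

\begin{lem}\label{onesided}
Let $h=\IH{\alpha\oplus\beta}$ be finite, and let $r\le\ii(\alpha:\beta)$ be a real number. Then there is an $n$ with $\K(n)=O(h+\log r)$ and $\K(\alpha_n)-\K(\alpha_n|\beta)\ge r-O(h+\log r)$.
\end{lem}
\begin{proof}
If $r$ is below a constant, take $n=0$. Otherwise, since $\ii\le\I^++O(1)$, lemma~\ref{seeds} shows that (\ref{light}) fails infinitely often for some natural number $r-O(1)$ in place of $r$. Lemma~\ref{prefix} gives an $n$ of the required complexity with $\I(\alpha_n:\beta_n)\ge r-O(\log(r+h))$.

By proposition~\ref{basic}(b), we can apply lemma~\ref{settle} to $\beta$ and $n$, obtaining a stage $s$. By (\ref{KM}), $\K(\beta_n)$ is within $\K(n)+O(1)$ of $-\log\M_s(\beta_n)$. So the pair $(\beta_n,\K(\beta_n))$ has complexity $O(h+\log r)$ given $\beta$. Finally, $\K(\alpha_n|\beta_n,\K(\beta_n))=\K(\alpha_n)-\I(\alpha_n:\beta_n)\pm O(1)$ by (\ref{sym}).
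\end{proof}

\begin{thm}\label{chain}
Let $h=\IH{\alpha\oplus(\beta\oplus\gamma)}$ be finite. Then $\ii(\alpha:\beta\oplus\gamma)$ is finite if and only if both $\ii(\alpha:\gamma)$ and $\ii(\alpha:\beta|\gamma)$ are finite. In that case
\[
\ii(\alpha:\beta\oplus\gamma)=\ii(\alpha:\gamma)+\ii(\alpha:\beta|\gamma)\pm O\big(h+\log\ii(\alpha:\beta\oplus\gamma)\big).
\]
\end{thm}
\begin{proof}
In this proof $L$ denotes any quantity that is $O(h+\log r)$. By proposition~\ref{basic}(b), the sequences $\alpha$ and $\alpha\oplus\gamma$ have $\I^\infty\le h+O(1)$. All three information terms are at least $-O(1)$.

\smallskip\noindent\emph{Upper bound.} Let $r\le\ii(\alpha:\beta\oplus\gamma)$ be finite. Lemma~\ref{onesided} gives an $n$ with $\K(n)\le L$ and $\K(\alpha_n)-\K(\alpha_n|\beta,\gamma)\ge r-L$. The summand $u=v=\alpha_n$ in the definition of $\ii$ shows that
\[
\K(\alpha_n)-\K(\alpha_n|\gamma)\le\ii(\alpha:\gamma)+L,\qquad
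\K(\alpha_n|\gamma)-\K(\alpha_n|\beta,\gamma)\le\ii(\alpha:\beta|\gamma)+L.
\]
Adding these gives $r\le\ii(\alpha:\gamma)+\ii(\alpha:\beta|\gamma)+L$. If both terms on the right are finite, this bounds $r$. Then $\ii(\alpha:\beta\oplus\gamma)$ is finite, and we can take $r$ equal to it.

\smallskip\noindent\emph{Lower bound.} Let $r=\ii(\alpha:\beta\oplus\gamma)$ be finite. By (J2), $\ii(\alpha:\gamma)\le r+O(1)$. Theorem~\ref{main} gives seeds $\xi$ of $\alpha$ and $\eta$ of $\beta\oplus\gamma$ with $\dd(\xi\oplus\eta|\HH)\le r+L$. We construct a test relative to $\HH$ that is large at this pair.

Lemma~\ref{onesided} gives an $n$ with $\K(n)\le L$ and $\K(\alpha_n)-\K(\alpha_n|\gamma)\ge\ii(\alpha:\gamma)-L$. Lemma~\ref{settle} gives an $s$ with $\K(s)\le L$ and $\M(\alpha_n)\le2\M_s(\alpha_n)$. For $\|x\|=n$ with $\M_s(x)>0$, let $\widetilde S(x)$ be $S(x)$, enumerated for as long as its measure is at most $2\M_s(x)$. Define
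\[
\varphi(\omega)=\frac{\m(x|\gamma)}{2\M_s(x)}\quad\text{for }\omega\in\widetilde S(x),
\]
and $\varphi(\omega)=0$ elsewhere. This function is semicomputable from $\gamma,n,s$, and $\int\varphi\,d\lambda\le1$. Since $\widetilde S(\alpha_n)=S(\alpha_n)$ contains $\xi$, (\ref{KM}) gives $\log\varphi(\xi)\ge\ii(\alpha:\gamma)-L$. Now let
\[
t(\omega)=\varphi(\omega)\sum_{u,v}\m(u|V(\omega),\gamma)\,\m(v|\beta,\gamma)\,2^{\I(u:v|\gamma)}.
\]
If $V(\omega)$ is finite, only computations that query its printed bits are counted here. We have $\log t(\xi)\ge\ii(\alpha:\gamma)+\ii(\alpha:\beta|\gamma)-L$.

The function $u\mapsto\int\varphi(\omega)\,\m(u|V(\omega),\gamma)\,d\lambda$ has sum at most $1$ and is semicomputable from $\gamma,n,s$. So it is at most $2^L\m(u|\gamma)$, and
\[
\int t\,d\lambda\le2^L\sum_v\m(v|\beta,\gamma)\sum_u\frac{\m(u,v|\gamma)}{\m(v|\gamma)}\le2^a
\]
for some natural number $a\le L$.

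The jump $\eta'$ computes $\beta$, $\gamma$ and $\I(u:v|\gamma)$. By lemma~\ref{jump}, a program of length $L$ therefore enumerates $t$ from the oracles $\eta$ and $\HH$. Run this program with an arbitrary oracle $\zeta$ in place of $\eta$, stop it before the integral over $\omega$ exceeds $2^a$, and divide by $2^a$. The result is a test on pairs $(\omega,\zeta)$, relative to $\HH$, of complexity $L$. Its value at $(\xi,\eta)$ is $2^{-a}t(\xi)$. Hence
\[
\ii(\alpha:\gamma)+\ii(\alpha:\beta|\gamma)\le\log t(\xi)+L\le\dd(\xi\oplus\eta|\HH)+L\le r+L.\qedhere
\]
\end{proof}

\end{document}
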